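\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}

\def\hat{\widehat}
\def\tilde{\widetilde}
\def\eps{\varepsilon}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bD{\mathbf D}
\def\bE{\mathbf E}\def\bF{\mathbf F}\def\bG{\mathbf G}\def\bH{\mathbf H}
\def\bI{\mathbf I}\def\bJ{\mathbf J}\def\bL{\mathbf L}\def\bO{\mathbf O}
\def\bP{\mathbf P}\def\bU{\mathbf U}\def\bW{\mathbf W}\def\bX{\mathbf X}
\def\bY{\mathbf Y}\def\bZ{\mathbf Z}\def\be{\mathbf e}\def\bzero{\mathbf 0}
\def\bTheta{\mathbf\Theta}\def\bDelta{\mathbf\Delta}\def\bOmega{\mathbf\Omega}
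\def\calF{\mathcal F}\def\calD{\mathcal D}

\begin{document}

\title{A Short Proof of the Joint Estimation Bounds for the
Multi-view Sparse Low-rank Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks observed on the same nodes by different sources often share a
correlation structure but differ in scale, noise level and sparse bias.
The multi-view sparse low-rank block model (msLBM) of Cai, Xia, Zhang and
Zhou describes such data. Their main theorem bounds the Frobenius and
entrywise errors of a nonconvex penalized estimator. We give a short,
self-contained proof of all four bounds, using a projection identity, one
net of fixed mesh, and convexity along a line segment. The entrywise bound
for the low-rank part improves by a factor of the rank. The original
statement asks for an appropriately chosen penalty of a given order, and we
make this choice explicit. The constant implicit in that order depends on
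the rank and on the imbalance between views. Two counterexamples show that
the statement is false if either dependence is forbidden.
\end{abstract}

\noindent{\bf Key words:} multi-view, low-rank plus sparse decomposition,
incoherence, Huber loss

\section{Introduction}

When several health systems record associations among the same clinical
concepts, one would like to pool their records into a single knowledge
graph. For this purpose \citet{cai} model the $s$th of $m$ observed
$n\times n$ matrices as
\begin{equation}\label{eq:model}
\bW_s=\bL_s+\bTheta_s+\bE_s,\qquad \bL_s=\bH_s\bC\bH_s .
\end{equation}
Here $\bC$ is a correlation matrix of rank $r$ common to all views, $\bH_s$
is diagonal with positive diagonal entries, $\bTheta_s$ is sparse, and
$\bE_s$ is noise. They fit the model by weighted least squares with an
$\ell_1$ penalty on $\bTheta_s$. Their Theorem~1, on which their later
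theorems build, bounds the errors in $\bL_s$ and $\bTheta_s$ jointly over
the views. Its leading term is of order $rn$, with no logarithm, whereas
fitting the views separately would cost $mrn$. It places no restriction on
the magnitudes of $\bL_s$ and $\bTheta_s$. The purpose of this paper is to
prove that theorem by elementary means.

Low-rank plus sparse decomposition of a single matrix has a large
literature \citep[e.g.][]{cspw,clmw}. For noisy data, \citet{anw} separate
the two components by assuming a bound on the entries of the low-rank one.
The closest single-view result is that of \citet{chai}, who assume no such
bound. They show that the difference $\bDelta$ of two $\mu$-incoherent
rank-$r$ matrices satisfies
$\|\bDelta\|_{\ell_\infty}^2=O(\mu r^3/n)\|\bDelta\|_{\rm F}^2$. Their
proof first treats equal singular values and then reaches the general case
through linear programming. \citet{chen} recently used this lemma for
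transfer between matrices. We know of no later proof of the multi-view
theorem. The text of \citet{cai} available to us refers its proofs to an
appendix that it does not include, so we make no step-by-step comparison
with their argument. None of their lemmas is used here.

Three observations keep our proof short. First, the error $\bDelta$ of a
view satisfies $\bDelta=\bP\bDelta+(\bI-\bP)\bDelta\hat\bP$, where $\bP$
and $\hat\bP$ project onto the true and fitted column spaces. This bounds
both the largest entry and the whole diagonal of $\bDelta$, and the
diagonal separates the error in $\bH_s$ from the error in $\bC$. The
computation is the tangent-space estimate of \citet{cr} and \citet{cspw},
with the two projections taken from different matrices. No eigenvector
perturbation bound is needed. Second, the noise term is a sum of two values
of one four-linear form. The net argument for random tensors \citep{ts}
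bounds this form once its arguments are given suitable norms, so there is
no chaining and no covering of the nonconvex parameter set. Third,
minimizing over $\bTheta_s$ leaves a Huber loss \citep[see][]{she}. The
usual localization by convexity \citep[e.g.][]{szf,dns} then removes any
interaction between the low-rank and sparse errors.

One point in the statement needs care. \citet{cai} ask for an appropriately
chosen penalty $\lambda_s\asymp\alpha_s\sigma_s\log^{1/2}n$, where
$\alpha_s$ is the weight of view $s$ and $\sigma_s$ its noise level. They
do not say what the constants in $\asymp$ may depend on. We prove the
theorem with an upper constant that depends on $r$ and on the ratios of the
$\alpha_s\sigma_s^2$, while the constants in the error bounds depend on
neither. We also show that the theorem is false if the constants in
$\asymp$ must be uniform in $r$, or uniform in these ratios.

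Section~\ref{sec:model} gives the assumptions and Section~\ref{sec:method}
the estimator and its tuning. The results are stated in
Section~\ref{sec:theory} and discussed in Section~\ref{sec:discuss}.
Appendix~\ref{app:main} proves the main theorem.
Appendix~\ref{app:other} treats a corollary and the counterexamples, which
that proof does not need.

\section{Multi-view Sparse Low-rank Block Model}\label{sec:model}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral
norm of a matrix, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and
$\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The norms
$\|\cdot\|_{\ell_1}$ and $\|\cdot\|_{\ell_\infty}$ are entrywise. The
smallest of the $r$ singular values of $\bA\in\RR^{n\times r}$ is
$s_{\min}(\bA)$, and $\be_i$ is the $i$th coordinate vector. Sums and maxima
over $s$ run through $[m]=\{1,\dots,m\}$. The support of $\bTheta_s$ is
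$\Psi_s\subset[n]^2$.

\subsection{Assumptions}

\begin{assump}\label{as:rank}
$\bC=\bZ\bOmega\bZ^\top$, where $\bZ$ is the membership matrix of a
partition of $[n]$ into $K<n$ groups, and $\bOmega$ is positive
semi-definite of rank $r$ with unit diagonal.
\end{assump}

We use only two consequences: $n\ge2$, and $\bC=\bU\bU^\top$ for some
$\bU\in\RR^{n\times r}$ with unit rows.

\begin{assump}\label{as:noise}
Each $\bE_s$ is symmetric. The variables $E_s(i,j)$, $s\in[m]$, $i\le j$,
are independent, and for some $\sigma_s>0$ they satisfy
$\EE e^{tE_s(i,j)}\le e^{t^2\sigma_s^2}$ for all $t\in\RR$.
\end{assump}

\begin{assump}\label{as:cond}
For some $\kappa_0>1$, the ratio of the largest to the smallest nonzero
eigenvalue is at most $\kappa_0^{1/2}$ for $\bC$ and for each $\bH_s^2$.
\end{assump}

\begin{rmk}
These are the assumptions of \citet{cai}, whose views are observed
independently, except that we do not require identically distributed noise.
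Their noise condition is written only for $i<j$. Some convention for the
diagonal is necessary, since arbitrary diagonal noise cannot be told apart
from $\bTheta_s$. Ours covers both a noiseless diagonal and a diagonal
distributed like the other entries.
\end{rmk}

\section{Multi-view Consensus Graph Learning}\label{sec:method}

\subsection{The Estimator}

Fix $\kappa_1>\kappa_0$ and put $\kappa=\kappa_1^{1/2}$. Let $\calF$ be the
set of $\bA\in\RR^{n\times r}$ with unit rows and
$\|\bA\|^2\le\kappa s_{\min}^2(\bA)$. Let $\calD$ be the convex cone of
nonnegative diagonal matrices whose largest diagonal entry is at most
$\kappa$ times the smallest. Then $\bU\in\calF$ and $\bH_s\in\calD$. Given
$\alpha_s,\lambda_s>0$, the estimator $(\hat\bU,\hat\bH_s,\hat\bTheta_s)$
is any minimizer of
\begin{equation}\label{eq:obj}
\sum_s\Big\{\frac{\alpha_s}{2}
\|\bW_s-\bTheta_s'-\bH_s'\bU'\bU'^\top\bH_s'\|_{\rm F}^2
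+\lambda_s\|\bTheta_s'\|_{\ell_1}\Big\}
\end{equation}
over $\bU'\in\calF$, $\bH_s'\in\calD$ and $\bTheta_s'\in\RR^{n\times n}$.
We have added the zero matrix to the original set $\calD$ so that the
minimum is attained. By continuity, every minimizer of the original problem
is still a minimizer. Write
\[
\hat\bC=\hat\bU\hat\bU^\top,\qquad
\hat\bL_s=\hat\bH_s\hat\bC\hat\bH_s,\qquad
\hat\bDelta_s=\hat\bL_s-\bL_s .
\]

The minimization over $\bTheta_s'$ is entrywise and produces the Huber
function
\[
\rho_\tau(w)=\min_{\theta\in\RR}\Big\{\frac12(w-\theta)^2+\tau|\theta|\Big\}
=\begin{cases}w^2/2,&|w|\le\tau,\\ \tau|w|-\tau^2/2,&|w|>\tau,\end{cases}
\]
which is convex and $\tau$-Lipschitz. The minimizing $\theta$ is the soft
threshold ${\rm sign}(w)(|w|-\tau)_+$. Thus, with
$\tau_s=\lambda_s/\alpha_s$, the matrices $\hat\bL_s$ minimize
\begin{equation}\label{eq:huber}
\sum_s\alpha_s\sum_{i,j}\rho_{\tau_s}\big(W_s(i,j)-L_s'(i,j)\big)
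\end{equation}
over the feasible $\bL_s'=\bH_s'\bU'\bU'^\top\bH_s'$, and $\hat\bTheta_s$
is the soft threshold of $\bW_s-\hat\bL_s$ at level $\tau_s$.

\subsection{Tuning Parameters}

Fix any $a\ge1$. Below, $\lesssim$ hides a factor depending only on
$\kappa_1$ and $a$. Define
\[
M=\max_s\alpha_s\sigma_s^2,\qquad
V=\sum_s\alpha_s\sigma_s^2\log n,\qquad
\Gamma=rnM+\sum_s\alpha_s\sigma_s^2|\Psi_s|\log n,
\]
and put $\eps=2(\kappa^3r/n)^{1/2}$ and $R=600a\kappa^4\Gamma^{1/2}$. We
allow any penalties with
\begin{equation}\label{eq:lambda}
\lambda_s^\circ\le\lambda_s\le a\lambda_s^\circ,\qquad
\lambda_s^\circ=5\alpha_s\sigma_s\log^{1/2}n+\alpha_s^{1/2}\eps R .
\end{equation}
The first term dominates the noise entries, and the second will dominate
the entries of the low-rank error. The penalty of \citet{anw} has a similar
form, with their assumed entrywise bound as the second term.

\section{Theory}\label{sec:theory}

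\subsection{Joint Estimation Bounds}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:rank}--\ref{as:cond} hold and put
$C_0=100a^3\kappa^3$. Suppose that $m\le ar$, that $C_0r^2|\Psi_s|\le n$
for all $s$, and that the penalties satisfy \eqref{eq:lambda}. Then, with
probability at least $1-mn^{-2}$, every minimizer of \eqref{eq:obj}
satisfies
\begin{align}
\sum_s\alpha_s\|\hat\bDelta_s\|_{\rm F}^2&\le R^2\lesssim\Gamma,
\label{eq:b1}\\
\sum_s\alpha_s\|\hat\bDelta_s\|_{\ell_\infty}^2&\le\eps^2R^2
\lesssim r\Gamma/n,\label{eq:b2}\\
\sum_s\alpha_s\|\hat\bTheta_s-\bTheta_s\|_{\rm F}^2
&\lesssim(r^3M+V)\max_s|\Psi_s|,\label{eq:b3}\\
\sum_s\alpha_s\|\hat\bTheta_s-\bTheta_s\|_{\ell_\infty}^2
&\lesssim r^3M+V.\label{eq:b4}
\end{align}
\end{theorem}

Taking $a$ to be an absolute constant gives Theorem~1 of \citet{cai}, with
the same conditions on $m$ and $|\Psi_s|$ and the same probability. Bounds
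\eqref{eq:b1}, \eqref{eq:b3} and \eqref{eq:b4} are theirs, while their
version of \eqref{eq:b2} has $r^2\Gamma/n$ on the right.

\subsection{Order of the Penalty}

Let $\gamma^2=M/\min_s\alpha_s\sigma_s^2$ measure the imbalance between
views. It equals $1$ for the weights $\alpha_s\propto\sigma_s^{-2}$
recommended by \citet{cai}. The hypotheses of Theorem~\ref{thm:main} give
\begin{equation}\label{eq:floor}
\eps^2R^2\lesssim r\Gamma/n\le r^2M+V/r .
\end{equation}
Since $V\le arM\log n$, every choice in \eqref{eq:lambda} satisfies
\begin{equation}\label{eq:order}
5\le\frac{\lambda_s}{\alpha_s\sigma_s\log^{1/2}n}
\lesssim\gamma\Big(1+\frac{r}{\log^{1/2}n}\Big).
\end{equation}
Hence $\lambda_s\asymp\alpha_s\sigma_s\log^{1/2}n$, with an upper constant
depending only on $\kappa_1,a,\gamma$ and $r$. It stays bounded if
$\gamma=O(1)$ and $r=O(\log^{1/2}n)$. In general, no choice of penalties
can avoid a dependence on $\gamma$ or a dependence on $r$.

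\begin{prop}\label{prop:counter}
Let $m=2$, $\alpha_1=\alpha_2=1/2$, $\bTheta_1=\bTheta_2=\bzero$ and
$\kappa_1>\kappa_0=4$. Fix $0<c\le c'$, and let the penalties be chosen in
any way subject to $c\le\lambda_s/(\alpha_s\sigma_s\log^{1/2}n)\le c'$. In
each of the following settings there is a sequence of models satisfying
Assumptions~\ref{as:rank}--\ref{as:cond} along which
$\Gamma^{-1}\sum_s\alpha_s\|\hat\bDelta_s\|_{\rm F}^2\to\infty$ in
probability:
\begin{itemize}
\item[(i)] $r\ge2$ is fixed, $n$ is any fixed sufficiently large odd
multiple of $r$, $\sigma_1=1$ and $\sigma_2\to0$;
\item[(ii)] $\sigma_1=1$, $\sigma_2=1/2$ and $r=n-1\to\infty$.
\end{itemize}
\end{prop}

\subsection{Consensus Graph Estimation}

Let $h_s$ be the smallest diagonal entry of $\bH_s$.

\begin{cor}\label{cor:C}
On the event of Theorem~\ref{thm:main},
\[
\|\hat\bC-\bC\|_{\rm F}^2\lesssim\frac{\Gamma}{\sum_s\alpha_sh_s^4},\qquad
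\min_{\bO^\top\bO=\bI_r}\|\hat\bU-\bU\bO\|_{\rm F}^2
\lesssim\frac{r\Gamma}{n\sum_s\alpha_sh_s^4}.
\]
\end{cor}

For $\alpha_s\asymp h_s^{-4}$ these are the two bounds in Theorem~2 of
\citet{cai}, each smaller by a factor $r$, and they hold without the signal
strength conditions imposed there.

\section{Discussion}\label{sec:discuss}

The proof reduces the model to two inequalities that are homogeneous in the
error, one for its entries and one for its inner product with the noise.
Both survive shrinking the error towards zero. This is why a convexity
argument works although the parameter set is not convex. Like the original
theorem, ours concerns minimizers of \eqref{eq:obj} and not the iterates of
an algorithm. The penalty \eqref{eq:lambda} is a theoretical choice
involving $\sigma_s$ and $|\Psi_s|$, and we do not claim that the right side
of \eqref{eq:order} is the smallest possible. In particular, we leave open
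whether a bounded constant suffices under the additional restrictions
$\gamma=O(1)$ and $\log n\ll r^2=O(n)$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Multiply $\bW_s,\bTheta_s,\bE_s,\sigma_s$ by $\alpha_s^{1/2}$, $\bH_s$ by
$\alpha_s^{1/4}$, and $\lambda_s$ by $\alpha_s^{-1/2}$. As $\calD$ is a
cone, this reduces the theorem to the case $\alpha_s=1$, which we assume in
this appendix. In particular $\tau_s=\lambda_s$ and $\sigma_s^2\le M$.

\subsection{The Error in One View}

Fix a view, drop the index $s$, and write $\bDelta=\hat\bL-\bL$. With
$\bA=\hat\bH-\bH$ and $\bB=\hat\bH+\bH$, expanding the products gives
\begin{equation}\label{eq:split}
\bDelta=\tfrac12(\bA\hat\bC\bB+\bB\hat\bC\bA)+\bH(\hat\bC-\bC)\bH .
\end{equation}

\begin{lemma}\label{lem:geom}
For any $\bU,\hat\bU\in\calF$ and $\bH,\hat\bH\in\calD$,
\begin{itemize}
\item[(a)] $\|\bDelta\|_{\ell_\infty}\le\eps\|\bDelta\|_{\rm F}$;
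\item[(b)] $\|\bA\hat\bU\|_{\rm F}\|\hat\bU\|\|\bB\|
\le2\kappa^3\|\bDelta\|_{\rm F}$;
\item[(c)] $\|\bH(\hat\bC-\bC)\bH\|_{\rm F}\le3\kappa^3\|\bDelta\|_{\rm F}$.
\end{itemize}
\end{lemma}

\begin{proof}
The squared singular values of a member of $\calF$ have average $n/r$, so
they lie in $[n/(\kappa r),\kappa n/r]$. Let $\bP$ and $\hat\bP$ be the
orthogonal projections onto the column spaces of $\bF=\bH\bU$ and
$\hat\bH\hat\bU$. Either $\bH=\bP=\bzero$, or
\[
\|\bP\be_i\|^2=\be_i^\top\bF(\bF^\top\bF)^{-1}\bF^\top\be_i
\le\frac{H(i,i)^2}{s_{\min}^2(\bF)}
\le\frac{\kappa^2}{s_{\min}^2(\bU)}\le\frac{\eps^2}{4}.
\]
The same holds for $\hat\bP$. Since $(\bI-\bP)\bL=\bzero$ and
$\hat\bL\hat\bP=\hat\bL$, we have
$\bDelta=\bP\bDelta+(\bI-\bP)\bDelta\hat\bP$. By Cauchy--Schwarz,
\[
|\Delta(i,j)|\le\frac{\eps}{2}
\big(\|\bDelta\be_j\|+\|\be_i^\top(\bI-\bP)\bDelta\|\big).
\]
This proves (a).

The diagonal part of $\bDelta$ is $\hat\bH^2-\bH^2=\bA\bB$. Setting $j=i$
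in the last display and taking the Euclidean norm over $i$ therefore gives
$\|\bA\bB\|_{\rm F}\le\eps\|\bDelta\|_{\rm F}$. As $\hat\bU$ has unit rows
and $\bB\in\calD$,
\[
\|\bA\hat\bU\|_{\rm F}\|\bB\|=\|\bA\|_{\rm F}\|\bB\|
\le\kappa\|\bA\bB\|_{\rm F}\le\kappa\eps\|\bDelta\|_{\rm F}.
\]
Multiplying by $\|\hat\bU\|\le(\kappa n/r)^{1/2}$ gives (b). The left side
of (b) bounds $\|\bA\hat\bC\bB\|_{\rm F}$, so (c) follows from
\eqref{eq:split} and the triangle inequality.
\end{proof}

\subsection{The Noise}

\begin{lemma}\label{lem:noise}
With probability at least $1-e^{-6n}$, for all diagonal $\bA_s,\bB_s$ and
all $\bX,\bY\in\RR^{n\times2r}$,
\[
\sum_s\langle\bE_s,\bA_s\bX\bY^\top\bB_s\rangle
\le16\sqrt{(m+2r)nM}\,
\Big(\sum_s\|\bA_s\bX\|_{\rm F}^2\|\bY\|^2\|\bB_s\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The left side is a four-linear form $T$ in $(\bA_s)_s$, $\bX$, $\bY$ and
$(\bB_s)_s$. Give these four arguments the norms
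\[
\Big(\sum_s\|\bA_s\|_{\rm F}^2\Big)^{1/2},\qquad
\max_i\|\be_i^\top\bX\|,\qquad\|\bY\|,\qquad\max_s\|\bB_s\|,
\]
and let $T^*$ be the maximum of $T$ on the product of the unit balls.
Moving the row lengths of $\bX$ and the scalars $\|\bY\|,\|\bB_s\|$ into
$\bA_s$ changes neither side of the lemma. So we may assume that $\bX$ has
unit rows and $\|\bY\|=\|\bB_s\|=1$. Then
$\|\bA_s\bX\|_{\rm F}=\|\bA_s\|_{\rm F}$, and it suffices to show
$T^*\le2u$, where $u=8\sqrt{(m+2r)nM}$.

A maximal $1/8$-separated subset of the unit ball of a $k$-dimensional
normed space is a $1/8$-net, and has at most $17^k$ points by comparison of
volumes. The product of four such nets has at most $17^p$ points, where
$p=2(m+2r)n$ is the total dimension. Replacing the four arguments of a
maximizer by net points, one at a time, changes $T$ by at most $T^*/8$ each
time. Hence $T^*$ is at most twice the maximum of $T$ on the product net.

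At a fixed net point, $\sum_s\|\bA_s\bX\bY^\top\bB_s\|_{\rm F}^2\le1$. Thus
$T$ is a linear combination of the independent variables $E_s(i,j)$,
$i\le j$, whose squared coefficients sum to at most $2$. So
$\EE e^{tT}\le e^{2Mt^2}$ and
$\mathbb P(T>u)\le e^{-u^2/(8M)}=e^{-4p}$. The union bound finishes the
proof, since $17^pe^{-4p}\le e^{-p}\le e^{-6n}$.
\end{proof}

\subsection{Completion of the Proof}

Each $|E_s(i,j)|$ exceeds $5\sigma_s\log^{1/2}n$ with probability at most
$2n^{-25/4}$. Since $2mn^{-4}+e^{-6n}\le mn^{-2}$, with probability at
least $1-mn^{-2}$ no entry does so and the conclusion of
Lemma~\ref{lem:noise} holds. We work on this event.

\medskip\noindent\textit{Step 1: the inner product with the noise.}
Since $\bE_s$ is symmetric, \eqref{eq:split} gives
\[
\langle\bE_s,\hat\bDelta_s\rangle
=\langle\bE_s,\bA_s\hat\bU\hat\bU^\top\bB_s\rangle
+\langle\bE_s,\bH_s(\hat\bC-\bC)\bH_s\rangle,
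\]
where $\bA_s=\hat\bH_s-\bH_s$ and $\bB_s=\hat\bH_s+\bH_s$. Sum over $s$ and
apply Lemma~\ref{lem:noise} to each of the two sums, padding $\bX$ and
$\bY$ with zero columns as needed. For the first, take $\bX=\bY=\hat\bU$
and use Lemma~\ref{lem:geom}(b). For the second, let the columns of $\bY$
be an orthonormal basis of the range of $\hat\bC-\bC$, which has dimension
at most $2r$, and let $\bX=(\hat\bC-\bC)\bY$. By Lemma~\ref{lem:geom}(c),
\[
\|\bH_s\bX\|_{\rm F}\|\bY\|\|\bH_s\|
\le\kappa\|\bH_s(\hat\bC-\bC)\bH_s\|_{\rm F}
\le3\kappa^4\|\hat\bDelta_s\|_{\rm F}.
\]
With $x=(\sum_s\|\hat\bDelta_s\|_{\rm F}^2)^{1/2}$ and
$(m+2r)nM\le3a\Gamma$, we obtain
\begin{equation}\label{eq:inner}
\sum_s\langle\bE_s,\hat\bDelta_s\rangle
\le80\kappa^4\sqrt{3a\Gamma}\;x\le Rx/4 .
\end{equation}

\noindent\textit{Step 2: the low-rank part.}
The function
\[
f(t)=\sum_{s,i,j}\rho_{\lambda_s}
\big(\Theta_s(i,j)+E_s(i,j)-t\hat\Delta_s(i,j)\big)
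\]
is convex, and $f(1)\le f(0)$ because the estimator minimizes
\eqref{eq:huber}. Suppose that $x>R$. Then $f(R/x)\le f(0)$. Put
$\bD_s=(R/x)\hat\bDelta_s$, so that $\sum_s\|\bD_s\|_{\rm F}^2=R^2$ and,
by Lemma~\ref{lem:geom}(a), $\|\bD_s\|_{\ell_\infty}\le\eps R$.

Let $\theta,e,d$ be corresponding entries of $\bTheta_s,\bE_s,\bD_s$. By
\eqref{eq:lambda} we have $|e|+|d|\le\lambda_s$, and therefore
\[
\rho_{\lambda_s}(\theta+e-d)-\rho_{\lambda_s}(\theta+e)
\ge\tfrac12d^2-ed-\tfrac32\lambda_s^2\,{\bf 1}(\theta\ne0).
\]
Indeed, for $\theta=0$ both arguments lie in the quadratic range and
equality holds. For $\theta\ne0$ the left side is at least
$-\lambda_s|d|\ge-\lambda_s^2$, while
$\frac12d^2-ed\le\frac12(e-d)^2\le\frac12\lambda_s^2$. Summing and using
\eqref{eq:inner},
\begin{equation}\label{eq:contra}
0\ge f(R/x)-f(0)\ge\frac{R^2}{2}-\frac{R^2}{4}
-\frac32\sum_s\lambda_s^2|\Psi_s| .
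\end{equation}
On the other hand, the hypotheses give $\sum_s|\Psi_s|\le an/(C_0r)$, that
is, $\eps^2\sum_s|\Psi_s|\le1/(25a^2)$. So by \eqref{eq:lambda},
\[
\sum_s\lambda_s^2|\Psi_s|
\le50a^2\Gamma+2a^2\eps^2R^2\sum_s|\Psi_s|
\le50a^2\Gamma+\frac{2R^2}{25}\le\frac{R^2}{10}.
\]
This contradicts \eqref{eq:contra}. Hence $x\le R$, which is
\eqref{eq:b1}, and Lemma~\ref{lem:geom}(a) gives \eqref{eq:b2}.

\medskip\noindent\textit{Step 3: the sparse part.}
The matrix $\hat\bTheta_s$ is the soft threshold of
$\bTheta_s+\bE_s-\hat\bDelta_s$ at level $\lambda_s$. By \eqref{eq:b2} and
\eqref{eq:lambda}, $\|\bE_s-\hat\bDelta_s\|_{\ell_\infty}\le\lambda_s$.
Hence $\hat\bTheta_s-\bTheta_s$ vanishes outside $\Psi_s$, and its entries
are at most $2\lambda_s$ in absolute value. Finally, \eqref{eq:floor} and
$m\le ar$ give
\[
\sum_s\lambda_s^2\lesssim V+m\eps^2R^2\lesssim r^3M+V,
\]
which proves \eqref{eq:b3} and \eqref{eq:b4}.\qed

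\section{Proofs of the Remaining Results}\label{app:other}

\subsection{Proof of Corollary~\ref{cor:C}}

Lemma~\ref{lem:geom}(c) gives
$h_s^4\|\hat\bC-\bC\|_{\rm F}^2\le9\kappa^6\|\hat\bDelta_s\|_{\rm F}^2$.
Multiply by $\alpha_s$, sum, and use \eqref{eq:b1} to get the first bound.
By \citet[Lemma~5.4]{tu}, any $\bU,\hat\bU\in\RR^{n\times r}$ satisfy
\[
2(\sqrt2-1)\,s_{\min}^2(\bU)\min_{\bO^\top\bO=\bI_r}
\|\hat\bU-\bU\bO\|_{\rm F}^2
\le\|\hat\bU\hat\bU^\top-\bU\bU^\top\|_{\rm F}^2 .
\]
Since $s_{\min}^2(\bU)\ge n/(\kappa r)$, the second bound follows.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}

In both examples $\bOmega=\bI_r$, and $\bE_s/\sigma_s$ has zero diagonal
and independent uniform signs above it. We take $n$ so large that
$\tau_1\ge c\log^{1/2}n\ge2$. Call the inner sum in \eqref{eq:huber} the
loss of view $s$. The estimator minimizes the sum of the two losses.

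\medskip\noindent(i) Take $r$ groups of the same odd size $q\ge3$. Let
$\bL_1=t\bC$, $\bL_2=t^2\bC$ and $\sigma_2=t^{-3}$, where $t\to\infty$.
Here $\Gamma=rn/2$ is fixed. Fix any realization of the signs, and suppose
that $\hat\bDelta_1$ and $\hat\bDelta_2$ stay bounded along a sequence
$t\to\infty$. Lemma~\ref{lem:geom}(c) for view~2 gives
$\hat\bC=\bC+O(t^{-2})$, and the diagonal of $\hat\bDelta_1$ gives
$\hat\bH_1^2=t\bI+O(1)$.

Let $\bJ$ be the indicator matrix of the $2q^2$ ordered pairs joining the
first two groups. On these pairs $\bW_1=\bE_1$ and $\hat\bL_1=O(1/t)$. Let
$\eta\in[-1,1]$ be the mean of $\bE_1$ over them. It is nonzero because
$q^2$ is odd. Replace $(\hat\bC,\hat\bH_1,\hat\bH_2)$ by
$(\bC+\eta\bJ/t,\hat\bH_1,\bH_2)$. This is feasible for large $t$, as the
new correlation matrix has rank $r$ and nonzero eigenvalues $q+O(1/t)$.

The fit to view~1 changes by $\eta\bJ+O(1/t)$, so its loss decreases by
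$q^2\eta^2+o(1)$. The loss of view~2 was nonnegative and is now at most
$\tau_2\|\bE_2-t\eta\bJ\|_{\ell_1}=O(t^{-2})$. This contradicts minimality.
Hence the error tends to infinity for every realization of the signs.

\medskip\noindent(ii) Take the group $\{1,2\}$ and $n-2$ singletons, so
that $\bC$ has nonzero eigenvalues $2,1,\dots,1$. Let $\bL_1=\bC$ and
$\bL_2=n^{2/3}\bC$. Let $\bG$ be $\bE_1$ with its first two rows and
columns set to zero. Lemma~\ref{lem:noise} with $m=r=1$ gives
$\|\bG\|\le\|\bE_1\|=O(\sqrt n)$ with probability tending to one. On this
event, for large $n$, $\tilde\bC=\bC+n^{-3/4}\bG$ is a correlation matrix of
rank $n-1$ with eigenvalue ratio $2+o(1)<\kappa$. So the fits
$n^{3/4}\tilde\bC$ and $n^{2/3}\tilde\bC$ to views 1 and 2 are feasible.
Their residuals are
\[
(1-n^{3/4})\bC+\bE_1-\bG\qquad\text{and}\qquad\bE_2-n^{-1/12}\bG .
\]
Use $\rho_\tau(w)\le\tau|w|$ for the first and $\rho_\tau(w)\le w^2/2$ for
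the second. The minimal total loss is then at most $n^2/8+o(n^2)$.

Now $\Gamma\le n^2$. Suppose that
$\|\hat\bDelta_1\|_{\rm F}+\|\hat\bDelta_2\|_{\rm F}\le bn$ for a fixed
$b$. Lemma~\ref{lem:geom}(c) for view~2 gives
$\|\hat\bC-\bC\|_{\rm F}=O(n^{1/3})$. The diagonal of $\hat\bDelta_1$,
together with $\hat\bH_1\in\calD$, gives $\|\hat\bH_1\|^2=O(n^{1/2})$. On
the $n^2-n-2$ entries where $\bC$ vanishes, $\hat\bL_1$ therefore has
Frobenius norm $O(n^{5/6})$ and $\ell_1$ norm $O(n^{11/6})$, while the
entries of $\bW_1$ are $\pm1$. So the loss of view~1 is at least
\[
\tfrac12(n^2-n-2)-O(\tau_1n^{11/6})=n^2/2-o(n^2).
\]
For large $n$ this contradicts minimality. Since $b$ was arbitrary, the
claim follows.\qed

\end{document}
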